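\documentclass[reqno,onecolumn,letterpaper,10pt]{amsart}
\usepackage{amsmath,amssymb,fullpage,enumerate}
\usepackage{algorithm,algorithmic}
\usepackage[bookmarks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand\INPUT{\item[\textbf{Input:}]}

\begin{document}

\title{A $4$-approximation algorithm for the metric $k$-neighbour maximum scatter Travelling Salesman Problem and extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $k$-neighbour maximum scatter Travelling Salesman Problem (MSTSP($k$)) asks for a tour through $n$ points that maximizes the least distance between two points visited at most $k$ steps apart. For metric distances, a $2$-approximation is known for $k=1$, and larger constant factors are known for $k=2$. We give a deterministic $4$-approximation algorithm for metric MSTSP($k$) that works for all $n$ and $k$, with $k$ part of the input, and runs in $O(n^3)$ time. No factor below $2$ is possible unless $\mathrm{P}=\mathrm{NP}$. The algorithm combines equitable colouring with a new ordering theorem that joins the colour classes into a single tour. The same method gives a $5$-approximation, again for all $n$ and $k$, for the metric problem in which a Hamiltonian path is sought.
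\end{abstract}

\maketitle

\section{Introduction}

In the Travelling Salesman Problem (TSP), the quality of a tour depends only on which nodes are visited consecutively. In many applications a visit continues to matter for several further steps. Woods, Punnen and Stephen~\cite{WPS} model this by the $k$-neighbour TSP, denoted TSP($k$), in which two edges interact whenever they lie on a common subpath of the tour with at most $k$ edges. They solve TSP($3$) on Halin graphs in linear time, and they outline an extension to larger $k$ whose running time grows exponentially with $k$. It is natural to ask which other positive results for $k=1$ survive for larger $k$, and at what price. We answer this for the approximability of the metric bottleneck version of TSP($k$), where the price turns out to be independent of $k$.

The bottleneck version was introduced by Arkin et al.~\cite{Arkin}, with applications in manufacturing and medical imaging. Suppose that rivets are to be placed on a metal sheet, and that each operation heats the area around it. If the heat takes $k$ operations to dissipate, then each rivet should be far from all of the previous $k$. We therefore look for a tour in which any $k+1$ consecutive points are well separated.

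Let $V$ be a set of $n$ nodes, let $d$ be a metric on $V$, and let $k\geq 1$ be an integer. Let $\mathcal{F}$ be the set of all tours (cyclic orderings) of $V$. For $\tau=(v_0,v_1,\ldots,v_{n-1})\in\mathcal{F}$, the \emph{lag} between $v_i$ and $v_j$ is
\[
\ell_\tau(v_i,v_j)=\min\{|i-j|,\;n-|i-j|\}.
\]
The \emph{$k$-neighbour maximum scatter TSP} is
\begin{eqnarray*}
MSTSP(k): &\textrm{Maximize } & \sigma_k(\tau)=\min\{d(u,v): 1\leq \ell_\tau(u,v)\leq k\}\\
&\textrm{Subject to } & \tau\in\mathcal{F}.
\end{eqnarray*}
We write $\OPT$ for the optimal value. An $\alpha$-approximation algorithm returns a tour $\tau$ with $\sigma_k(\tau)\geq \OPT/\alpha$. In the \emph{path version}, $\tau$ is a linear ordering and the lag is $|i-j|$.

For $k=1$, Arkin et al.~\cite{Arkin} derived a $2$-approximation from Dirac's theorem and showed that this factor is best possible unless $\mathrm{P}=\mathrm{NP}$. They also obtained constant factors for $k=2$, which Chiang~\cite{Chiang} reduced to $12$ and $18$ for the two versions of the problem. The case $k=1$ has since been studied on grids~\cite{HKR} and in doubling metrics, where Kozma and M\"omke~\cite{KM} gave an approximation scheme. Minimizing the sum of the distances over all pairs with lag at most $k$ is the multi-stripe TSP of \c{C}ela, Deineko and Woeginger~\cite{CDW}. We know of no published approximation algorithm for metric MSTSP($k$) with $k\geq 3$.

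There is a clear obstacle to extending the argument for $k=1$. The statement that would replace Dirac's theorem is Seymour's conjecture~\cite{Seymour}: a graph on $n$ nodes with minimum degree at least $kn/(k+1)$ contains the $k$th power of a Hamiltonian cycle. Koml\'os, S\'ark\"ozy and Szemer\'edi~\cite{KSS} proved this for $n\geq n_0(k)$. Their proof uses the regularity lemma, so $n_0(k)$ is enormous. Results that hold for all $n$, such as the packing theorem of Sauer and Spencer~\cite{SS}, allow only a fraction of the number of non-neighbours that the conjecture allows. Such a loss cannot be absorbed into the approximation factor. For example, let $V$ consist of $k+1$ equally large clusters of diameter $\varepsilon$, at distance $1$ from each other. Then $\OPT=1$, but each node has only $kn/(k+1)$ nodes at distance greater than $\varepsilon$.

In this paper we prove that metric MSTSP($k$) has a deterministic $O(n^3)$ time $4$-approximation algorithm for all $n$ and $k$ (Theorem~\ref{thm:main}). As is usual for bottleneck problems~\cite{HoSh}, we work with threshold graphs and their powers. In place of Seymour's conjecture we use the Hajnal--Szemer\'edi theorem~\cite{HS}, which has the same degree condition and holds for all $n$. It divides $V$ into well separated groups, but it gives no control over the passage from one group to the next. Our main tool, Theorem~\ref{thm:order}, orders the nodes within the groups so that all these passages are safe, including the one that closes the tour. This costs a factor $2$ in distance and nothing in $k$.

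Section~\ref{sec:notation} fixes the notation and states the results that we quote. In Section~\ref{sec:fixed} we record what known theorems imply for fixed $k$, including the lower bound of $2$. The ordering theorem and the $4$-approximation algorithm are in Section~\ref{sec:main}. Section~\ref{sec:ext} gives a $5$-approximation for the path version and treats a relaxed triangle inequality.

\section{Notations and definitions}\label{sec:notation}

If $n\leq 2k+1$, then every pair of nodes has lag at most $k$ in every tour, and all tours are optimal. For the tour version we therefore assume that $n\geq 2k+2$, and we put
\[
r=k+1,\qquad m=\lfloor n/r\rfloor\geq 2 .
\]

A cyclic ordering of the nodes of a graph $G$ is \emph{$a$-spread} if any two adjacent nodes of $G$ have lag at least $a$. For $t>0$, the \emph{conflict graph} $G_t$ has node set $V$, and distinct nodes $u,v$ are adjacent if $d(u,v)<t$. Thus $\sigma_k(\tau)\geq t$ if and only if $\tau$ is $r$-spread for $G_t$. Let $D$ be the set of distances between distinct nodes. Since $\OPT\in D$,
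\begin{equation}\label{eq:round}
\text{for each } 0<t\leq \OPT \text{ there is } t'\in D \text{ with } t'\geq t \text{ and } G_{t'}=G_t.
\end{equation}
Indeed, we may take the least element of $D$ that is at least $t$.

For a node $v$ of a graph $G$, let $N[v]$ consist of $v$ and its neighbours. The \emph{ball} $B(v)$ is the set of nodes joined to $v$ by a path with at most two edges, including $v$ itself. In the \emph{square} $G^2$, the node $v$ is adjacent to every other node of $B(v)$, so its degree is $|B(v)|-1$. A \emph{packing} of $G$ is an independent set of $G^2$. A packing is independent in $G$, and every node of $G$ has at most one neighbour in it.

\begin{theorem}[Hajnal and Szemer\'edi~\cite{HS}; Kierstead et al.~\cite{KKMS}]\label{thm:HS}
A graph with $N$ nodes and maximum degree less than $p$ can be partitioned into $p$ independent sets whose sizes differ by at most one. Such a partition can be found in $O(pN^2)$ time.
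\end{theorem}

Our upper bounds on $\OPT$ come from the following observation.

\begin{lemma}\label{lem:count}
Let $\tau=(v_0,\ldots,v_{n-1})$ be a tour, and let $S$ be a set of nodes any two of which have lag at least $r$. Then $|S|\leq m$. If $n=rm$ and $|S|=m$, then $S=\{v_i: i\equiv j \pmod r\}$ for some $j$.
\end{lemma}

\begin{proof}
We may assume that $|S|\geq 2$. The nodes of $S$ cut $\tau$ into $|S|$ paths, each with at least $r$ edges, so $r|S|\leq n$. If equality holds, each path has exactly $r$ edges.
\end{proof}

\section{Complexity of MSTSP($k$) for fixed $k$}\label{sec:fixed}

The two statements of this section follow quickly from known results. They are included for comparison and are not used later.

\begin{theorem}[Arkin et al.~\cite{Arkin}; \c{C}ela et al.~\cite{CDW}]\label{thm:hard}
For every fixed $k\geq 1$ and $\alpha<2$, it is NP-hard to approximate the optimal value of metric MSTSP($k$) within a factor $\alpha$.
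\end{theorem}

\begin{proof}
It is NP-complete to decide whether a graph $H$ contains the $k$th power of a Hamiltonian cycle. This is classical for $k=1$, and is~\cite[Theorem~5.4]{CDW} for $k\geq 2$. For distinct nodes $u,v$, put $d(u,v)=2$ if they are adjacent in $H$ and $d(u,v)=1$ otherwise. This is a metric, with $\OPT=2$ if $H$ contains the required subgraph and $\OPT=1$ if it does not.
\end{proof}

\begin{theorem}\label{thm:fixed}
For every fixed $k$, the optimal value of metric MSTSP($k$) can be estimated within a factor $2$ in polynomial time. For $k=2$, a tour of value at least $\OPT/2$ can be found in polynomial time.
\end{theorem}

\begin{proof}
Let $t_0$ be the largest element of $D$ for which $G_{t_0}$ has maximum degree less than $m$. In $G_{\OPT/2}$, any two nodes of $N[v]$ are at distance less than $\OPT$. Applying Lemma~\ref{lem:count} to an optimal tour gives $|N[v]|\leq m$, so $t_0\geq \OPT/2$ by~\eqref{eq:round}.

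The complement of $G_{t_0}$ has minimum degree at least $n-m\geq kn/(k+1)$. If $n\geq n_0(k)$, it contains the $k$th power of a Hamiltonian cycle~\cite{KSS}, and hence $t_0\leq \OPT$. For $k=2$ and sufficiently large $n$, this subgraph can be found in polynomial time under the same degree condition~\cite[Theorem~6 of the arXiv version]{KSSalg}. The remaining instances have bounded size and are solved by enumeration.
\end{proof}

\section{Approximability of MSTSP($k$) for arbitrary $k$}\label{sec:main}

We begin with the ordering theorem. Suppose that a tour visits packings $R_0,\ldots,R_{p-1}$, each of size $a$, one after another. Only an edge between consecutive packings can have lag less than $a$, and the edges between two packings form a matching. If matched nodes are given the same position within their packings, they are exactly $a$ steps apart. However, following the matchings once around the tour may lead from a node of $R_0$ to a different node of $R_0$, and then the positions cannot be chosen consistently.

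We show that one additional node is enough to remove all such inconsistencies at once. We also allow any number of additional nodes, which need only keep the groups independent in $G$.

\begin{theorem}\label{thm:order}
Let $a,p\geq 1$, and let $G$ be a graph with $N>ap$ nodes. Suppose that the nodes are partitioned into independent sets $A_0,\ldots,A_{p-1}$, and that each $A_i$ contains a packing $R_i$ of $G$ with $|R_i|=a$. Then $G$ has an $a$-spread cyclic ordering. Given these sets, it can be found in $O(N^2)$ time.
\end{theorem}

\begin{proof}
If $p=1$, then $G$ has no edges and any ordering will do. Let $p\geq 2$, and read the indices of the sets modulo $p$. Put $X_i=A_i\setminus R_i$ and $x_i=|X_i|$, and fix an order on each $X_i$. As $N>ap$, we may shift the indices so that $x_0\geq 1$.

The edges between $R_i$ and $R_{i+1}$ form a matching, because both sets are packings. For each $i$, extend this matching to a bijection from $R_i$ to $R_{i+1}$. Together these bijections form a permutation $s$ of $R=R_0\cup\cdots\cup R_{p-1}$ with the following property:
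\begin{equation}\label{eq:succ}
\text{if } u\in R_i \text{ is adjacent to } v\in R_{i+1}, \text{ then } v=s(u).
\end{equation}
Call a node of $R_{i+1}$ \emph{marked} if it has a neighbour in $X_i$. Each node of $X_i$ has at most one neighbour in $R_{i+1}$, so $R_{i+1}$ contains at most $x_i$ marked nodes.

\medskip
\noindent\emph{Ranking the nodes.} We build a list $L$ of the nodes of $R$ as follows.
\begin{enumerate}
\item Start with the marked nodes, if there are any. For each $i$, list those of $R_{i+1}$ in the order of their earliest neighbours in $X_i$.
\item Scan the first node $u$ of $L$ that has not yet been scanned, and append $s(u)$ if it is not already in $L$. Repeat until every node of $L$ has been scanned.
\item If $L$ contains all of $R$, stop. Otherwise \emph{restart}: append a node of $R_1$ that is not in $L$, and return to step~(2).
\end{enumerate}
Whenever step~(3) is reached, the set of listed nodes is closed under $s$, so it is a union of cycles of $s$. It therefore has the same number of nodes in every $R_i$. In particular, if some node of $R$ is missing from $L$, then so is a node of $R_1$, and the restart is possible.

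For $v\in R_i$, let the \emph{rank} $\rho(v)\in\{1,\ldots,a\}$ be the position of $v$ among the nodes of $R_i$ in the final list. We claim that
\begin{align}
\rho(v)&\leq j &&\text{if $v\in R_{i+1}$ is adjacent to the $j$th node of $X_i$,}\label{eq:marked}\\
\rho(s(u))&\leq x_i+\rho(u) &&\text{for every $u\in R_i$.}\label{eq:rank}
\end{align}

For~\eqref{eq:marked}, the nodes of $R_{i+1}$ listed no later than $v$ are all marked, and each has a neighbour among the first $j$ nodes of $X_i$. These $j$ nodes have at most $j$ neighbours in $R_{i+1}$ altogether.

For~\eqref{eq:rank}, let $v=s(u)$. Let $U$ be the set of nodes of $R_i$ listed no later than $u$, and let $W$ be the set of nodes of $R_{i+1}$ listed no later than $v$. Thus $|U|=\rho(u)$ and $|W|=\rho(v)$. We distinguish four cases, according to how $v$ entered the list.
\begin{enumerate}[(a)]
\item \emph{The node $v$ is marked.} Then $\rho(v)\leq x_i$ by~\eqref{eq:marked}.

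\item \emph{The node $v$ was appended at a restart.} The nodes listed before $v$ form a union of cycles of $s$, with $c$ nodes in every $R_j$, say. The node $u$ is not among them, since $s(u)$ is not. Hence $\rho(u)\geq c+1=\rho(v)$.

\item \emph{The node $v$ was appended when $u$ was scanned, before any restart.} Nodes are scanned in the order of the list, so every unmarked node of $W$ belongs to $s(U)$. Hence $|W|\leq x_i+|U|$.

\item \emph{The node $v$ was appended when $u$ was scanned, after some restart.} Let $z\in R_1$ be the node appended at the most recent restart, and let $S$ be the set of nodes listed before $z$. Then $s(S)=S$ and $v\notin S$, so $u\notin S$ and $S\cap R_i\subseteq U$. It follows that $W\cap S\subseteq s(S\cap R_i)\subseteq s(U)$. The nodes of $W$ listed after $z$ were appended by scanning, no later than $v$, so they also belong to $s(U)$. Hence $W\subseteq s(U)\cup\{z\}$. If $i\neq 0$, then $z\notin W$ and $|W|\leq |U|$. If $i=0$, then $|W|\leq 1+|U|\leq x_0+|U|$.
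\end{enumerate}
This proves~\eqref{eq:rank}.

\medskip
\noindent\emph{Constructing the ordering.} The cyclic ordering consists of the blocks $A_0,A_1,\ldots,A_{p-1}$ in turn. The block $A_i$ lists first $R_i$ by decreasing rank, and then $X_i$ in the reverse of its fixed order. Let the \emph{height} $h(u)$ be the position of $u$ in its block, counted from the end. The $j$th node of $X_i$ has height $j$, and a node $u\in R_i$ has height $x_i+\rho(u)$. By~\eqref{eq:succ}, \eqref{eq:marked} and~\eqref{eq:rank},
\begin{equation}\label{eq:height}
\rho(v)\leq h(u)\qquad\text{whenever $u\in A_i$ is adjacent to $v\in R_{i+1}$.}
\end{equation}

Let $u\in A_i$ be adjacent to $v$, and walk forward along the ordering from $u$ to $v$. Since $A_i$ is independent, $v\notin A_i$. If $v\notin R_{i+1}$, the walk passes through all of $R_{i+1}$ and takes more than $a$ steps. If $v\in R_{i+1}$, then by~\eqref{eq:height} the number of steps is
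\begin{equation}\label{eq:steps}
\bigl(h(u)-1\bigr)+\bigl(a-\rho(v)+1\bigr)=a+h(u)-\rho(v)\geq a.
\end{equation}
The same argument applies to the forward walk from $v$ to $u$. Hence $u$ and $v$ have lag at least $a$.

The permutation $s$ and the initial list can be read from the adjacency matrix in $O(N^2)$ time, and the rest of the construction is within the same bound.
\end{proof}

As an illustration, let $G$ be the cycle $(0,1,\ldots,9)$ together with an isolated node $x$. Take $a=2$, $p=5$, $R_i=\{i,i+5\}$ and $X_0=\{x\}$. No node is marked. Restarting at node $1$ gives $L=(1,2,\ldots,9,0)$ and the $2$-spread ordering
\[
(0,5,x\mid 6,1\mid 7,2\mid 8,3\mid 9,4).
\]
Without $x$, no $2$-spread ordering visits these blocks in this order. The ten forward walks from each node to the next node of the cycle would have $20$ steps in total, so each would have exactly $2$ steps. The nodes $0$ and $5$ would then occupy the same position.

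\subsection{Admissible graphs}\label{sec:adm}

When $r$ divides $n$, a partition into $m$ packings of size $r$ leaves no additional node for Theorem~\ref{thm:order}. But in that case an optimal tour is rigid, by Lemma~\ref{lem:count}, and this will allow us to use only $m-1$ packings.

Call a ball \emph{full} if it has exactly $m$ nodes. A graph $G$ on $V$ is \emph{admissible} if
\begin{enumerate}[(i)]
\item every ball has at most $m$ nodes, and
\item in the case $n=rm$, any two full balls are equal or disjoint.
\end{enumerate}

\begin{lemma}\label{lem:adm}
If $0<t\leq \OPT/4$, then $G_t$ is admissible.
\end{lemma}

\begin{proof}
Any two nodes of a ball of $G_t$ are joined by a path with at most four edges. By the triangle inequality their distance is less than $4t\leq \OPT$, so their lag in a fixed optimal tour is at least $r$. Lemma~\ref{lem:count} gives (i). If $n=rm$, the same lemma shows that each full ball occupies an entire residue class of positions modulo $r$ in this tour, which gives (ii).
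\end{proof}

\begin{theorem}\label{thm:adm}
Every admissible graph $G$ has an $r$-spread cyclic ordering, and one can be found in $O(n^3)$ time.
\end{theorem}

\begin{proof}
\emph{Case 1: $n>rm$.} By (i), $G^2$ has maximum degree less than $m$. Theorem~\ref{thm:HS} partitions $V$ into packings $A_0,\ldots,A_{m-1}$, each with at least $\lfloor n/m\rfloor\geq r$ nodes. Let $R_i$ consist of any $r$ nodes of $A_i$, and apply Theorem~\ref{thm:order} with $a=r$ and $p=m$.

\medskip
\noindent\emph{Case 2: $n=rm$.} Let $K_1,\ldots,K_q$ be the components of $G$ with exactly $m$ nodes, and let $H$ be the graph formed by the other components. Then $H$ has $am$ nodes, where $a=r-q$. Each node of $H$ has the same ball in $H$ as in $G$. We first construct an $a$-spread cyclic ordering $\tau'$ of $H$. If $a=0$, we take $\tau'$ to be empty, so suppose that $a\geq 1$.

The graph $H$ has maximum degree at most $m-2$. Indeed, if $|N[v]|\geq m$, then (i) gives $N[v]=B(v)$ and $|N[v]|=m$. No edge leaves $N[v]$ in that case, so $N[v]$ is one of the components $K_j$.

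By (ii), the distinct full balls of $H$ are disjoint, so there are at most $a$ of them. Choose a set $X$ of exactly $a$ nodes of $H$ that meets each of them. Every ball of $H$ now has at most $m-1$ nodes outside $X$. Hence the graph $H^2-X$, obtained by squaring $H$ and then deleting $X$, has maximum degree at most $m-2$. It has $a(m-1)$ nodes, so Theorem~\ref{thm:HS} partitions it into packings $R_0,\ldots,R_{m-2}$ of $H$, each with exactly $a$ nodes.

Start with $A_i=R_i$ for each $i$. Add the nodes of $X$ one at a time, each to a set $A_i$ that contains none of its neighbours in $H$. This is possible because there are $m-1$ sets and each node has at most $m-2$ neighbours. The sets $A_i$ remain independent in $H$. Since $am>a(m-1)$, Theorem~\ref{thm:order} with $p=m-1$ gives $\tau'$.

It remains to insert $K_1,\ldots,K_q$. Number the nodes of each $K_j$ from $1$ to $m$, and cut $\tau'$ into $m$ consecutive segments of $a$ nodes each. After the $i$th segment, insert the $i$th nodes of $K_1,\ldots,K_q$, in that order. In the resulting tour each $K_j$ occupies one residue class of positions modulo $a+q=r$, so any two of its nodes have lag at least $r$. For adjacent nodes of $H$, each of the two paths between them along $\tau'$ has at least $a$ steps, and therefore includes a step from one segment to the next. The insertion lengthens it by at least $q$, so these nodes also have lag at least $r$.

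In both cases, squaring the graph and applying Theorem~\ref{thm:HS} take $O(n^3)$ time, and this covers the other steps as well.
\end{proof}

\subsection{The algorithm}\label{sec:alg}

Lemma~\ref{lem:adm} and Theorem~\ref{thm:adm} lead to the following procedure.

\begin{algorithm}[H]
\caption{MaxScatter($V$, $d$, $k$)}
\begin{algorithmic}
\INPUT A set $V$ of $n$ nodes, a metric $d$ on $V$, and an integer $k\geq 1$
\IF{$n\leq 2k+1$}
\RETURN any tour
\ENDIF
\STATE Set $r=k+1$ and $m=\lfloor n/r\rfloor$
\STATE Find the largest $t^*\in D$ for which $G_{t^*}$ is admissible, and set $G=G_{t^*}$
\IF{$n>rm$}
\STATE Partition $V$ into $m$ packings of $G$, each with at least $r$ nodes
\STATE Obtain $\tau$ from Theorem~\ref{thm:order}
\ELSE
\STATE Remove the components with exactly $m$ nodes, leaving a graph $H$ with $am$ nodes
\STATE Choose a set $X$ of $a$ nodes that meets every full ball of $H$
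\STATE Partition the other nodes of $H$ into $m-1$ packings of size $a$, and add the nodes of $X$ greedily
\STATE Obtain $\tau'$ from Theorem~\ref{thm:order}, or let $\tau'$ be empty if $a=0$
\STATE Insert the removed components into $\tau'$ to obtain $\tau$
\ENDIF
\RETURN $\tau$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every metric on $n$ nodes and every $k\geq 1$, the algorithm MaxScatter returns a tour $\tau$ with $\sigma_k(\tau)\geq \OPT/4$. It can be implemented in $O(n^3)$ time, with an implied constant independent of $k$.
\end{theorem}

\begin{proof}
We may assume that $n\geq 2k+2$. By Lemma~\ref{lem:adm} and~\eqref{eq:round}, the threshold $t^*$ exists and satisfies $t^*\geq \OPT/4$. By Theorem~\ref{thm:adm}, the tour $\tau$ is $r$-spread for $G_{t^*}$, so $\sigma_k(\tau)\geq t^*$. It remains to show that $t^*$ can be found in $O(n^3)$ time.

Admissibility is preserved when edges are deleted. Balls can only shrink, and by (i) a ball that is full afterwards has not changed. We may therefore sort $D$ and find $t^*$ by binary search. In $O(n^3)$ time, compute
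\[
d_2(u,v)=\min_{w\in V}\,\max\{d(u,w),d(w,v)\}\qquad\text{for all } u,v\in V.
\]
The ball of $v$ in $G_t$ is $\{u: d_2(u,v)<t\}$, so (i) can be tested in $O(n^2)$ time for any given $t$. To test (ii) in the same time, go through the full balls in turn. If no node of the current ball has a label, give all its nodes a new label. Otherwise, check that all its nodes already have the same label. The search takes $O(n^2\log n)$ time in total.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Hamiltonian paths}

The path version does not follow by cutting a tour open. A path can hold $\lceil n/r\rceil$ nodes with pairwise lag at least $r$, so its optimal value may be much larger than that of a tour. On the other hand, the ordering step is simpler, because the last block need not be joined to the first.

\begin{theorem}\label{thm:path}
The path version of metric MSTSP($k$) has a deterministic $O(n^3)$ time $5$-approximation algorithm for all $n$ and $k$.
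\end{theorem}

\begin{proof}
In this proof $\OPT$ is the optimal value of the path version, and $r=k+1$. If $n\leq r$, every path is optimal. Otherwise put $M=\lceil n/r\rceil\geq 2$ and $b=n-r(M-1)$, so that $1\leq b\leq r$. On a path, a set of nodes with pairwise lag at least $r$ has at most $M$ nodes. If it has exactly $M$, it contains one of the first $b$ nodes of the path.

Call a graph $G$ on $V$ \emph{path-admissible} if every ball has at most $M$ nodes, every ball with $M$ nodes is a component, and there are at most $b$ distinct balls with $M$ nodes.

We claim that $G_t$ is path-admissible for $0<t\leq \OPT/5$. Let $u\in N[v]$. Any two nodes of $B(u)\cup B(v)$ are joined by a path of $G_t$ with at most five edges, so their lag in a fixed optimal path is at least $r$. Hence $|B(u)\cup B(v)|\leq M$, and in particular $|B(v)|\leq M$. If $|B(v)|=M$, then $B(u)\subseteq B(v)$ for every neighbour $u$ of $v$. Thus no edge leaves $B(v)$, and it is a component. Distinct components of this kind are disjoint, and each contains one of the first $b$ nodes of the optimal path. This proves the claim.

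Now let $G$ be path-admissible. Choose a set $X$ of exactly $b$ nodes that meets every ball with $M$ nodes. The graph $G^2-X$ has $r(M-1)$ nodes and maximum degree at most $M-2$. Theorem~\ref{thm:HS} partitions it into packings $R_1,\ldots,R_{M-1}$ of $G$, each of size $r$. Put $R_0=\emptyset$. Since $G$ has maximum degree at most $M-1$, we can add the nodes of $X$ greedily to obtain a partition of $V$ into independent sets $A_i\supseteq R_i$, $0\leq i\leq M-1$.

The path consists of the blocks $A_0,\ldots,A_{M-1}$ in turn, and heights are again counted from the end of a block. Order $A_0$ arbitrarily. Once $A_i$ has been ordered, rank first those nodes of $R_{i+1}$ that have a neighbour in $A_i$, in increasing order of the least height of such a neighbour. Rank the other nodes of $R_{i+1}$ after them. The block $A_{i+1}$ lists $R_{i+1}$ by decreasing rank, followed by the rest of $A_{i+1}$. Each node of $A_i$ has at most one neighbour in $R_{i+1}$, so~\eqref{eq:height} holds. Consider an edge $uv$ with $u\in A_i$ and $v$ in a later block. Either all of $R_{i+1}$ lies between $u$ and $v$, or~\eqref{eq:steps} applies with $a=r$. In both cases the lag is at least $r$.

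Path-admissibility is preserved when edges are deleted, because a ball that still has $M$ nodes is unchanged and remains a component. Given $d_2$, it can be tested in $O(n^2)$ time. As in Theorem~\ref{thm:main}, we find the largest $t^*\in D$ for which $G_{t^*}$ is path-admissible. Then $t^*\geq \OPT/5$, and the construction above gives a path of value at least $t^*$.
\end{proof}

\subsection{A relaxed triangle inequality}

In the proof of Theorem~\ref{thm:main}, the triangle inequality is used only in Lemma~\ref{lem:adm}. It can therefore be weakened without changing the algorithm.

\begin{corollary}
Let $\beta\geq 1$. Suppose that $d$ is symmetric, is zero on the diagonal and positive elsewhere, and satisfies $d(u,w)\leq\beta\,(d(u,v)+d(v,w))$ for all $u,v,w\in V$. Then MaxScatter is a $4\beta^2$-approximation algorithm for MSTSP($k$), for all $n$ and $k$.
\end{corollary}

\begin{proof}
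In $G_t$, every node of $B(v)$ is at distance less than $2\beta t$ from $v$, so any two nodes of $B(v)$ are at distance less than $4\beta^2t$. The proof of Lemma~\ref{lem:adm} now shows that $G_t$ is admissible for $0<t\leq \OPT/(4\beta^2)$. The rest of the proof of Theorem~\ref{thm:main} is unchanged.
\end{proof}

\section{Conclusions}

We have given a cubic time $4$-approximation algorithm for the metric $k$-neighbour maximum scatter TSP, and a $5$-approximation algorithm for its path version. Neither the guarantee nor the running time depends on $k$, and $n$ need not be large compared with $k$.

We have not determined the best possible factor when $k$ is part of the input. For tours it lies between $2$ and $4$, unless $\mathrm{P}=\mathrm{NP}$. By the argument of Theorem~\ref{thm:fixed}, a polynomial time constructive proof of Seymour's conjecture for all $n$ and $k$ would give the factor $2$. It would be interesting to know whether the factor $3$ can be reached without it.

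\begin{thebibliography}{99}

\bibitem{Arkin}
E.~M. Arkin, Y.-J. Chiang, J.~S.~B. Mitchell, S.~S. Skiena, and T.-C. Yang.
On the maximum scatter traveling salesperson problem.
\emph{SIAM Journal on Computing}, 29(2):515--544, 1999.

\bibitem{CDW}
E.~\c{C}ela, V.~G. Deineko, and G.~J. Woeginger.
The multi-stripe travelling salesman problem.
arXiv:1609.09796, 2016.

\bibitem{Chiang}
Y.-J. Chiang.
New approximation results for the maximum scatter TSP.
\emph{Algorithmica}, 41(4):309--341, 2005.

\bibitem{HS}
A.~Hajnal and E.~Szemer\'edi.
Proof of a conjecture of P.~Erd\H{o}s.
In \emph{Combinatorial Theory and its Applications II}, pages 601--623. North-Holland, 1970.

\bibitem{HoSh}
D.~S. Hochbaum and D.~B. Shmoys.
A unified approach to approximation algorithms for bottleneck problems.
\emph{Journal of the ACM}, 33(3):533--550, 1986.

\bibitem{HKR}
I.~Hoffmann, S.~Kurz, and J.~Rambau.
The maximum scatter TSP on a regular grid.
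arXiv:1512.02054, 2015.

\bibitem{KKMS}
H.~A. Kierstead, A.~V. Kostochka, M.~Mydlarz, and E.~Szemer\'edi.
A fast algorithm for equitable coloring.
\emph{Combinatorica}, 30(2):217--224, 2010.

\bibitem{KSSalg}
J.~Koml\'os, G.~N. S\'ark\"ozy, and E.~Szemer\'edi.
An algorithmic version of the blow-up lemma.
\emph{Random Structures \& Algorithms}, 12(3):297--312, 1998. arXiv:math/9612213.

\bibitem{KSS}
J.~Koml\'os, G.~N. S\'ark\"ozy, and E.~Szemer\'edi.
Proof of the Seymour conjecture for large graphs.
\emph{Annals of Combinatorics}, 2(1):43--60, 1998.

\bibitem{KM}
L.~Kozma and T.~M\"omke.
Maximum scatter TSP in doubling metrics.
In \emph{Proceedings of the 28th Annual ACM-SIAM Symposium on Discrete Algorithms}, 2017. arXiv:1512.02963.

\bibitem{SS}
N.~Sauer and J.~Spencer.
Edge disjoint placement of graphs.
\emph{Journal of Combinatorial Theory, Series B}, 25(3):295--302, 1978.

\bibitem{Seymour}
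P.~Seymour.
Problem section.
In \emph{Combinatorics: Proceedings of the British Combinatorial Conference 1973}, pages 201--202. Cambridge University Press, 1974.

\bibitem{WPS}
B.~Woods, A.~Punnen, and T.~Stephen.
A linear time algorithm for the $3$-neighbour Travelling Salesman Problem on a Halin graph and extensions.
\emph{Discrete Optimization}, 26:163--182, 2017. arXiv:1504.02151.

\end{thebibliography}

\end{document}
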